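\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathsf{C}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{An Information-Spectrum Approach to the $\eps$-Capacity Region of General Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Ma, Huang and Bai gave a formula for the capacity region of a general two-user finite-alphabet interference channel at vanishing error probability. We extend it to standard Borel alphabets, $K$ users, and a separate error tolerance for every set of receivers. The new formula is exact for two users, and for any number of users at positive rates. We then evaluate it, at all tolerances, for two families of two-user memoryless channels whose state is fixed during a block and known only to the receivers. For injective deterministic channels with finitely many states and nested interference maps, we obtain an exact single-letter region. For real Gaussian channels with any fading law, we determine the region to within $0.331$ bit per user, and exactly if the interference is uniformly strong. In particular, we find the $(\eps_1,\eps_2)$-capacity region of the non-fading Gaussian channel with strong interference for all $\eps_1,\eps_2<1$. It was previously known for $\eps_1+\eps_2<1$.
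\end{abstract}

\section{Introduction}
In an interference channel (IC), several senders share a medium and each addresses its own receiver. At vanishing error probability, the two-user capacity region is known for Gaussian channels with strong interference~\cite{HK,Sato} and for injective deterministic channels~\cite{EC}. For all real Gaussian channels it is known to within half a bit~\cite{ETW}. Raja, Prabhakaran and Viswanath~\cite{RPV} extended the last two results to finite-state compound channels. For channels with arbitrary memory, Lin, Ma, Huang and Bai~\cite[Theorem~1]{LMHB} expressed the region through spectral inf-mutual information rates; see also~\cite{Ma} and the earlier limiting expression for relayless networks in~\cite{SV}.

For a nonergodic channel, vanishing error is often too much to ask: under quasi-static Rayleigh fading it allows no positive rate. The relevant object is then the $\eps$-capacity region. General formulas for it are available for one user~\cite{VH} and for the multiple-access channel~\cite{Han}, and Han and Yagi~\cite{HY} recently studied the latter formula for mixed channels. These problems have one receiver and one error constraint. For the IC, Kosut and Kliewer~\cite{KK} proved a strong converse for the joint error probability of discrete channels with strong interference. Fong and Tan~\cite{FT} proved one for Gaussian channels with strong interference when the individual tolerances satisfy $\eps_1+\eps_2<1$. Outage formulations for fading ICs are studied in~\cite{WT,LKL}.

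This paper allows arbitrary individual and joint tolerances. Theorem~\ref{general} gives the general formula, and its case $K=2$, $\eps=0$ contains the theorem of~\cite{LMHB}. Its proof follows~\cite{VH,LMHB}, with an added concentration step that makes one deterministic code meet all the constraints.

The main work is to remove the optimization over input processes. For two users, and a block-constant state known at the receivers, we do this exactly for nested injective deterministic channels (Theorem~\ref{det}), to within $0.331$ bit for real Gaussian channels (Theorem~\ref{gap}), and exactly for Gaussian channels with uniformly strong interference (Theorem~\ref{strong}). In each case a sender chooses at random, once per block, among several superposition codes. The converses extract such a random choice from an arbitrary input. The randomization matters: at arbitrarily small tolerances, the usual method of declaring some states to be outages can lose an unbounded number of bits.

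Several tools are borrowed. Multilevel superposition coding for an unknown interference strength is from~\cite{RPV}. Decorrelation by conditioning on a few coordinates is from~\cite{Mon,RT}, and takes the place of wringing~\cite{Ahl}. The pathwise relation between information and estimation error is from~\cite{VW}, and the use of the Poincar\'e inequality for information densities is from~\cite{PV}. Treating the few large eigenvalues of a second-moment matrix separately is an idea of V.~Y.~F.~Tan, which we use in the form of~\cite[Part~III, Remark~5]{HY}.

Sec.~\ref{defs} fixes the definitions and Sec.~\ref{formula} proves the general formula. Sec.~\ref{single} evaluates it, Sec.~\ref{examples} gives two examples, and Sec.~\ref{end} concludes.

\section{Basic Definitions and Problem Statement}\label{defs}
\subsection{General IC}
Logarithms are natural unless bits are mentioned. Let $\mathcal X_k,\mathcal Y_k$, $1\le k\le K$, be standard Borel spaces. A general IC is a sequence ${\bf W}=\{W^n\}$ of transition kernels from $\prod_k\mathcal X_k^n$ to $\prod_k\mathcal Y_k^n$. Sender $k$ may be restricted to a nonempty Borel set of \emph{admissible} words in $\mathcal X_k^n$.

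\begin{definition}
An $(n,M_1,\dots,M_K)$ code has, for each $k$, admissible codewords $x_k(1),\dots,x_k(M_k)$, not necessarily distinct, and a partition of $\mathcal Y_k^n$ into decoding sets $\mathcal B_{k1},\dots,\mathcal B_{kM_k}$. The messages are independent and uniform. For nonempty $A\subseteq\{1,\dots,K\}$, let $e_n(A)$ be the probability that at least one receiver in $A$ decodes incorrectly.
\end{definition}

\begin{definition}
Let $\eps=(\eps_A)_A$ with $0\le\eps_A\le1$. The $\eps$-capacity region $\mathcal C(\eps|{\bf W})$ is the set of $R\in[0,\infty)^K$ for which some sequence of codes satisfies
\[
\liminf_{n\to\infty}\tfrac1n\log M_k\ge R_k\ \text{ for all }k,\qquad
\limsup_{n\to\infty}e_n(A)\le\eps_A\ \text{ for all }A.
\]
\end{definition}

{\bf Remark}: Setting $\eps_A=1$ removes a constraint. For $K=2$ we write $\eps_1,\eps_2,\eps_{12}$. The set of pairs $(R,\eps)$ with $R\in\mathcal C(\eps|{\bf W})$ is closed. Indeed, given a convergent sequence of such pairs, use the codes of the $i$th pair for $n_i\le n<n_{i+1}$, where $n_i$ grows fast enough. We refer to this fact as \emph{closedness}.

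\subsection{Preliminaries of the Information-Spectrum Approach}
The information density $i(X;Y)$ is the logarithm of the ratio of the densities of $P_{XY}$ and $P_X\times P_Y$ with respect to a common dominating measure. Let $\mathcal S$ be the set of sequences ${\bf X}=\{(X_1^n,\dots,X_K^n)\}$ of mutually independent, almost surely admissible inputs. For ${\bf X}\in\mathcal S$, put
\[
\imath_k^n=\tfrac1n\,i(X_k^n;Y_k^n).
\]
We write $Z_n\lesssim Z_n'$ if $\Pr\{Z_n>Z_n'+\gamma\}\to0$ for every $\gamma>0$, and $Z_n\approx Z_n'$ if this holds in both directions.

We use three standard inequalities. If $V$ has conditional density $p$ given $T$, and $q$ is any conditional density, Markov's inequality gives
\begin{equation}\label{cm}
\Pr\{q(V|T)>e^{a}p(V|T)\}\le e^{-a}.
\end{equation}
If $u$ is a function of independent variables and changing the $i$th one changes $u$ by at most $c_i$, McDiarmid's inequality~\cite{McD} gives $\Pr\{u>\E u+t\}\le\exp(-2t^2/\sum_ic_i^2)$. For a standard Gaussian vector $Z$, the Poincar\'e inequality states that ${\rm Var}\,f(Z)\le\E\|\nabla f(Z)\|^2$.

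\section{The $\eps$-Capacity Region of General IC}\label{formula}
\begin{theorem}\label{general}
For ${\bf X}\in\mathcal S$, let $\mathcal R(\eps|{\bf X})$ be the set of $R\in[0,\infty)^K$ such that
\begin{equation}\label{spec}
\limsup_{n\to\infty}\Pr\{\imath_k^n<R_k-\gamma\text{ for some }k\in A\}\le\eps_A
\end{equation}
for every nonempty $A$ and every $\gamma>0$. If $K=2$ or $\eps=0$, then
\begin{equation}\label{main}
\mathcal C(\eps|{\bf W})=\bigcup_{{\bf X}\in\mathcal S}\mathcal R(\eps|{\bf X}).
\end{equation}
For all $K$ and $\eps$, the left side is contained in the right side, and the two sides agree on $(0,\infty)^K$.
\end{theorem}

When $\eps=0$, condition~\eqref{spec} says that each $R_k$ is at most the liminf in probability of $\imath_k^n$. For $K=2$ this gives the rectangles of~\cite{LMHB}. The proof rests on two finite-length lemmas.

\begin{lemma}\label{direct}
For any independent admissible inputs, any $M_1,\dots,M_K$ and any $a>0$, there is one code such that, for all $A$,
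\[
e_n(A)\le\Pr\{n\imath_k^n\le\log M_k+a\text{ for some }k\in A\}+2Ke^{-a}+\Big(K\sum_kM_k^{-1}\Big)^{1/2}.
\]
\end{lemma}
\begin{IEEEproof}
{\bf Codebook generation.} Draw all codewords independently, those of sender $k$ from $P_{X_k^n}$.

{\bf Decoding.} An index $m$ passes at receiver $k$ if $i(x_k(m);y_k)>\log M_k+a$. The receiver outputs the first index that passes, or $1$ if there is none.

{\bf Analysis of the error probability.} Given the codebooks, let $u_A$ be the probability that the true index fails at some receiver in $A$. Let $w$ be the probability that a wrong index passes at some receiver. Then $e_n(A)\le u_A+w$.

In the ensemble, a wrong codeword is independent of the output, so it passes with probability at most $e^{-a}/M_k$. Hence $\E w\le Ke^{-a}$ and $\Pr\{w>2Ke^{-a}\}\le1/2$.

The mean $\E u_A$ is the first term of the asserted bound. Replacing one codeword of sender $k$ changes $u_A$ by at most $1/M_k$, because that codeword affects $u_A$ only when it is sent. By McDiarmid's inequality, $u_A-\E u_A$ exceeds the last term of the bound with probability at most $e^{-2K}$. Since $2^Ke^{-2K}<1/2$, some choice of codebooks avoids all these events.
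\end{IEEEproof}

\begin{lemma}\label{converse}
Every code, with the inputs induced by its messages, satisfies for all $A$ and $a>0$
\[
e_n(A)\ge\Pr\{n\imath_k^n\le\log M_k-a\text{ for some }k\in A\}-Ke^{-a}.
\]
\end{lemma}
\begin{IEEEproof}
As in~\cite{VH}, the probability that receiver $k$ is correct while $n\imath_k^n\le\log M_k-a$ is at most
$M_k^{-1}\sum_mM_ke^{-a}P_{Y_k^n}(\mathcal B_{km})=e^{-a}$. Sum over $k\in A$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{general}]
1) Let $R\in\mathcal R(\eps|{\bf X})$ have positive coordinates, and let $0<3\gamma<\min_kR_k$. Apply Lemma~\ref{direct} with $M_k=\lceil e^{n(R_k-3\gamma)}\rceil$ and $a=n\gamma$. For large $n$ we have $\log M_k+a<n(R_k-\gamma)$, so $\limsup e_n(A)\le\eps_A$ by~\eqref{spec}. Closedness gives $R\in\mathcal C(\eps|{\bf W})$.

If some rates are zero, give those users one message, so that their receivers never err. Let $P$ be the set of the other users, with $M_k$ as before. Averaging over the same ensemble gives a code with $e_n(P)\le\E u_P+Ke^{-a}$. If $\eps=0$, this tends to zero. If $K=2$ and $P=\{k\}$, its limsup is at most $\eps_A$ for every $A\ni k$, by~\eqref{spec}. In both cases all the constraints hold.

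2) Let $R\in\mathcal C(\eps|{\bf W})$, and let ${\bf X}$ be induced by the corresponding codes. For $a=n\gamma/2$ and large $n$ we have $\log M_k-a\ge n(R_k-\gamma)$. Lemma~\ref{converse} then gives~\eqref{spec}.
\end{IEEEproof}

\section{Single-Letter Evaluation of the Formula}\label{single}
From now on $K=2$, and $j=3-k$ is the user other than $k$. A state $\Theta$ is drawn once per block, independently of the messages. Given $\Theta=\theta$, the channel is stationary and memoryless. The receivers know $\Theta$ and the senders do not. Thus Theorem~\ref{general} applies with $\Theta$ included in both outputs, and
\[
\imath_k^n=\frac1n\log\frac{p(Y_k^n|X_k^n,\Theta)}{p(Y_k^n|\Theta)}.
\]
We consider two families.

{\bf (D) Nested injective deterministic channels.} The alphabets and the state set are finite, and all words are admissible. There are maps $\tau_{k,0},\dots,\tau_{k,L}$ on $\mathcal X_k$, where $\tau_{k,0}$ is constant and $\tau_{k,\ell-1}$ is a function of $\tau_{k,\ell}$. With $T_{k,\ell}=\tau_{k,\ell}(X_k)$, the outputs are
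\[
Y_k=f_{k,\theta}\big(X_k,T_{j,m_k(\theta)}\big),
\]
where $m_k(\theta)\in\{0,\dots,L\}$ and $f_{k,\theta}(x,\cdot)$ is injective for every $x$. With one state and $L=1$, this is the class of~\cite{EC}.

{\bf (G) Gaussian channels.} The admissible words are the $x\in\mathbb R^n$ with $\|x\|^2\le n$, and
\[
Y_k=h_{kk}X_k+h_{kj}X_j+Z_k,\qquad Z_k\sim\mathcal N(0,1).
\]
The state $\Theta=(h_{11},h_{12},h_{21},h_{22})$ has any law on $\mathbb R^4$. Put $S_k=h_{kk}^2$, $J_k=h_{kj}^2$ and $\C(x)=\frac12\log(1+x)$.

\subsection{Randomized Layered Inputs}
\begin{definition}
Let $Q$ be a finite time-sharing variable. A \emph{strategy} consists of numbers $0=r_0\le\dots\le r_L$ and a law of $(U_0,\dots,U_L,X)$ given $Q$, where $U_0$ is constant and $U_{\ell-1}$ is a function of $U_\ell$. The number of layers may depend on the strategy.

In family (D), the $U_\ell$ are finite-valued. In family (G), $Q$ is constant and only the following strategies are allowed. For some $1\ge v_0\ge\dots\ge v_L\ge v_{L+1}=0$, take independent $G_\ell\sim\mathcal N(0,v_{\ell-1}-v_\ell)$, and set $U_\ell=(G_1,\dots,G_\ell)$ and $X=G_1+\dots+G_{L+1}$.
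\end{definition}

For a state $\theta$ and two strategies, used independently given $Q$, define
\begin{align}
\Lambda_k={}&\min_{\ell,m}\big[r_{k,\ell}+r_{j,m}+I_\theta(X_1,X_2;Y_k|U_{k,\ell},U_{j,m},Q)\big]\nonumber\\
&-\min_m\big[r_{j,m}+I_\theta(X_j;Y_k|X_k,U_{j,m},Q)\big].\label{Lambda}
\end{align}
The chain rule gives $\Lambda_k\ge0$. In family (G), a strategy is a finite set $\sigma$ of pairs $(r,v)$, and
\begin{equation}\label{LambdaG}
\Lambda_k=\min_{(r,v)\in\sigma_k,\,(r',v')\in\sigma_j}\big[r+r'+\C(S_kv+J_kv')\big]-\min_{(r',v')\in\sigma_j}\big[r'+\C(J_kv')\big].
\end{equation}
Any finite subset of $[0,\infty)^2$ containing a pair $(0,v)$ with $v\le1$ may be used here: its coordinatewise minimal pairs form a strategy and give the same minima.

\begin{definition}
A \emph{scheme} consists of a law of $Q$ and random strategies $\sigma_1,\sigma_2$, each taking finitely many values, with $\sigma_1,\sigma_2,\Theta$ independent. Let $\mathcal L$ be the closure of the set of $(R,\eps)\in[0,\infty)^2\times[0,1]^3$ for which some scheme satisfies
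\begin{equation}\label{scheme}
\Pr\{\Lambda_k(\sigma_1,\sigma_2,\Theta)<R_k\text{ for some }k\in A\}\le\eps_A\quad\text{for all }A.
\end{equation}
\end{definition}

\begin{lemma}\label{inner}
In both families, $(R,\eps)\in\mathcal L$ implies $R\in\mathcal C(\eps|{\bf W})$.
\end{lemma}
\begin{IEEEproof}
By closedness, we may assume~\eqref{scheme}. In family (G) we may also assume $v_0<1$, because multiplying every $v$ by $1-\eta$ lowers $\Lambda_k$ by at most $-\frac12\log(1-\eta)$.

{\bf Construction of the inputs.} Draw $Q^n$ i.i.d. For each user and each of its strategies, generate a labeled tree of depth $L$. A node at depth $\ell-1$ has $\lceil e^{n(r_\ell-r_{\ell-1})}\rceil$ children, whose labels are drawn independently, letter by letter, from $P_{U_\ell|U_{\ell-1}Q}$. The number of nodes at depth $\ell$ lies between $e^{nr_\ell}$ and $2^Le^{nr_\ell}$. User $k$ draws $\sigma_k$, selects a uniform leaf of the corresponding tree, and passes its label through $P_{X|U_LQ}$. Let $\mathcal T$ denote $Q^n$ and all the trees. The two inputs are independent given $\mathcal T$.

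{\bf Analysis of the information density.} Fix $\sigma_1,\sigma_2,\theta$. In this step, $p$ denotes densities conditioned on these and on $\mathcal T$. Averaged over $\mathcal T$, the letters of $Q^n$, of the labels on the selected paths, and of the inputs and outputs are i.i.d.\ with the single-letter law. Let $p_{\ell m}$ be the product density $\prod_tP_{Y_k|U_{k,\ell}U_{j,m}Q}$ determined by the selected paths, and let $W_\theta^n$ be the channel density at receiver $k$.

The value $p(Y_k^n)$ is an average over pairs of leaves. Classify a pair by the depths $(\ell,m)$ of its last common ancestors with the two selected leaves. This class contains at most a fraction $e^{-n(r_{k,\ell}+r_{j,m})}$ of the pairs. Conditionally on $Q^n$, the selected paths with their labels, the inputs and the output, each term of the class has mean $p_{\ell m}(Y_k^n)$. Markov's inequality therefore gives
\[
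\tfrac1n\log p(Y_k^n)\lesssim\max_{\ell,m}\big[\tfrac1n\log p_{\ell m}(Y_k^n)-r_{k,\ell}-r_{j,m}\big].
\]
By the law of large numbers, $\frac1n\log[W_\theta^n(Y_k^n|X_1^n,X_2^n)/p(Y_k^n)]$ is $\gtrsim$ the first minimum in~\eqref{Lambda}.

Next let $\nu$ be the selected node of user $j$ at depth $m$. Then $p(y|x_k)\ge2^{-L}e^{-nr_{j,m}}p(y|x_k,\nu)$. Apply~\eqref{cm} to $p(y|x_k,\nu)$, with $q=\prod_tP_{Y_k|X_kU_{j,m}Q}$. By the law of large numbers, $\frac1n\log[W_\theta^n(Y_k^n|X_1^n,X_2^n)/p(Y_k^n|X_k^n)]$ is $\lesssim$ the second minimum in~\eqref{Lambda}. Subtracting,
\begin{equation}\label{cond}
\tfrac1n\log\big[p(Y_k^n|X_k^n)/p(Y_k^n)\big]\gtrsim\Lambda_k.
\end{equation}

{\bf Removal of the conditioning.} By dominated convergence, \eqref{cond} also holds for random $\sigma_1,\sigma_2,\Theta$. So there are $\gamma_n\to0$ such that, with probability tending to one, \eqref{cond} holds with slack $\gamma_n$ for both $k$ and both inputs are admissible. For each $n$, fix a value of $\mathcal T$ for which this event has at least its average probability. The law of $(\sigma_1,\sigma_2,\Theta)$ is unchanged.

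Now drop the conditioning on the strategies from the densities. The numerator in~\eqref{cond} is multiplied by at least the smallest atom of $\sigma_j$. By~\eqref{cm}, for every $\gamma>0$ the denominator is multiplied by at most $e^{n\gamma}$ with probability tending to one. Hence $\imath_k^n\gtrsim\Lambda_k$.

Finally, condition each input on being admissible. This preserves independence and changes the joint law by $o(1)$ in total variation. It multiplies the output density by at most $1+o(1)$. By~\eqref{cm}, it multiplies the numerator by at least $e^{-n\gamma}$ with probability tending to one. Thus \eqref{scheme} implies~\eqref{spec}, and Theorem~\ref{general} applies.
\end{IEEEproof}

\subsection{Deterministic Channels}
\begin{theorem}\label{det}
For every channel in family (D) and every $\eps$,
\[
\mathcal C(\eps|{\bf W})=\{R:(R,\eps)\in\mathcal L\}.
\]
It suffices to use strategies with $U_{k,\ell}=T_{k,\ell}$.
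\end{theorem}
\begin{IEEEproof}
Lemma~\ref{inner} gives one inclusion. For the other, let $R\in\mathcal C(\eps|{\bf W})$ and take ${\bf X}$ satisfying~\eqref{spec}. Fix $0<\eta\le1/2$. Put $b=\max_k\log|\mathcal X_k|$ and $c=\max_k\log(|\mathcal Y_k|/\eta)$, and choose an integer $d$ with $c^2\sqrt{b/d}\le\eta^3$.

{\bf Extraction of a scheme.} Let $r_{k,\ell}$ be $\min\{-\frac1n\log P(T_{k,\ell}^n),\,b+1\}$ rounded up to a multiple of $\eta$. The truncation at $b+1$ is active with probability at most $e^{-n}$. The vector $r_k=(r_{k,\ell})_\ell$ is a function of $X_k^n$. It is nondecreasing in $\ell$ and starts at zero.

Let $\kappa_0,\dots,\kappa_d$ be independent uniform time indices. Conditionally on them, the chain rule gives
\[
\sum_{i=1}^dI\big(X_{k,\kappa_0};X_{k,\kappa_i}\,\big|\,r_k,X_{k,\kappa_1},\dots,X_{k,\kappa_{i-1}}\big)\le b.
\]
Some term has mean at most $b/d$. Fixing the earlier indices suitably, we obtain a variable $\Omega_k$, consisting of $r_k$ and fewer than $d$ fixed coordinates of $X_k^n$, such that
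\begin{equation}\label{pin}
n^{-2}\sum_{t,t'}I(X_{k,t};X_{k,t'}|\Omega_k)\le b/d.
\end{equation}
The number $N$ of values of $\Omega=(\Omega_1,\Omega_2)$ is bounded in $n$.

Let $Q$ be uniform on $\{1,\dots,n\}$. To each value of $\Omega_k$ assign the strategy with rates $r_k$, layers $U_{k,\ell}=T_{k,\ell}$, and input law $P_{X_{k,t}|\Omega_k}$ given $Q=t$. This is a scheme, since $\Omega_1,\Omega_2,\Theta$ are independent. Put $H_{\ell m}=H_\theta(Y_k|T_{k,\ell},T_{j,m},Q)$, computed for the realized strategies. Choosing $m=m_k(\theta)$ in the second minimum of~\eqref{Lambda} gives
\begin{equation}\label{detL}
\Lambda_k\ge\min_{\ell,m}[r_{k,\ell}+r_{j,m}+H_{\ell m}]-r_{j,m_k(\theta)}.
\end{equation}

{\bf Analysis of the information density.} Fix $\theta,k,\ell,m$. Injectivity and independence give $p(Y_k^n|X_k^n)=P(T_{j,m_k(\theta)}^n)$, so
\begin{equation}\label{num}
\tfrac1n\log p(Y_k^n|X_k^n)\le-r_{j,m_k(\theta)}+\eta.
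\end{equation}
Let $q_t$ be the conditional law of $Y_{k,t}$ given $(T_{k,\ell,t},T_{j,m,t},\Omega)$, mixed with weight $\eta$ with the uniform law. Let $\xi_t\in[0,c]$ be the realized value of $-\log q_t$, and put $\bar\xi=\frac1n\sum_t\xi_t$. Then
\[
\E[\bar\xi\,|\Omega]\le H_{\ell m}-\log(1-\eta)\le H_{\ell m}+2\eta.
\]
Given $\Omega$, the inputs remain independent, and $\xi_t$ is a function of $(X_{1,t},X_{2,t})$. The conditional covariance of $\xi_t$ and $\xi_{t'}$ is at most $c^2$ times the total variation distance between the joint law of the two letter pairs and the product of their laws. Pinsker's inequality, Jensen's inequality and~\eqref{pin} give
\[
\E\,{\rm Var}(\bar\xi\,|\Omega)\le c^2\sqrt{b/d}\le\eta^3.
\]
Hence $\bar\xi\le H_{\ell m}+3\eta$ except with probability $\eta$.

We have $p(Y_k^n)\ge P(Y_k^n,T_{k,\ell}^n,T_{j,m}^n,\Omega)$. Apply~\eqref{cm} to the right side, with the probability mass function $N^{-1}P(T_{k,\ell}^n)P(T_{j,m}^n)\prod_tq_t$ and $a=n\eta$. For large $n$, except with probability $\eta+o(1)$,
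\[
-\tfrac1n\log p(Y_k^n)\le r_{k,\ell}+r_{j,m}+H_{\ell m}+5\eta.
\]
Take a union bound over $k,\ell,m$, average over $\Theta$, and use \eqref{detL} and~\eqref{num}. We get $\imath_k^n\le\Lambda_k+6\eta$ for both $k$, except with probability $2(L+1)^2\eta+o(1)$. By~\eqref{spec}, for large $n$ the scheme satisfies~\eqref{scheme} with rates $(R_k-7\eta)^+$ and with tolerances increased by at most $(2(L+1)^2+1)\eta$. Let $\eta\to0$.
\end{IEEEproof}

{\bf Remark}: For a given accuracy $\eta$, the proof bounds the number of strategies independently of $n$. Only finitely many conditional entropies then enter~\eqref{Lambda}, so Carath\'eodory's theorem also bounds the alphabet of $Q$ in terms of $\eta$ and the channel.

\subsection{Gaussian Channels}
Let $\Delta=\frac12\log\frac e{e-1}$, which is less than $0.331$ bit.

\begin{theorem}\label{gap}
For every channel in family (G) and every $\eps$,
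\[
\{R:(R,\eps)\in\mathcal L\}\subseteq\mathcal C(\eps|{\bf W})\subseteq\{R:((R-\Delta)^+,\eps)\in\mathcal L\},
\]
where $(R-\Delta)^+$ is taken coordinatewise.
\end{theorem}

The inner and outer bounds have the same tolerances, and the gap does not depend on the fading law. Under uniformly strong interference the gap disappears.

\begin{theorem}\label{strong}
In family (G), suppose there are constants $s_1,s_2$ with $S_1\le s_1\le J_2$ and $S_2\le s_2\le J_1$ almost surely. Let $\eps_1,\eps_2<1$. Then $R\in\mathcal C(\eps|{\bf W})$ if and only if there are $\{0,1\}$-valued $\beta_1,\beta_2$, with $\beta_1,\beta_2,\Theta$ independent, such that the events
\[
D_k=\big\{\beta_k=1,\ \ R_k\le\C(S_k),\ \ R_k+\beta_jR_j\le\C(S_k+\beta_jJ_k)\big\}
\]
satisfy $\Pr\{\bigcap_{k\in A}D_k\}\ge1-\eps_A$ for all $A$.
\end{theorem}

\begin{corollary}\label{three}
Let the gains be constant, with $S_1\le J_2$ and $S_2\le J_1$. Let $\eps_1,\eps_2<1$ and $\eps_{12}=1$. Then $\mathcal C(\eps|{\bf W})$ consists of the $R$ with $0\le R_k\le\C(S_k)$ for both $k$ and
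\[
R_1+R_2\le
\begin{cases}
\min_k\C(S_k+J_k),&\eps_1+\eps_2<1,\\
\max_k\C(S_k+J_k),&\eps_1+\eps_2\ge1\text{ and }\sqrt{1-\eps_1}+\sqrt{1-\eps_2}>1,\\
\infty,&\sqrt{1-\eps_1}+\sqrt{1-\eps_2}\le1.
\end{cases}
\]
\end{corollary}

The first of these three cases is the result of Fong and Tan~\cite{FT}.

The converses require two lemmas. Fix ${\bf X}\in\mathcal S$ and omit the superscript $n$ on vectors. Let $B_1,B_2$ be standard Brownian motions in $\mathbb R^n$, independent of each other and of everything else. Define
\[
V_k(s)=sX_k+B_k(s),\qquad\hat X_k(s)=\E[X_k|V_k(s)],\qquad
g_k(s)=\frac1{2n}\int_0^s\|X_k-\hat X_k(u)\|^2du.
\]
The random functions $g_1,g_2$ and the state $\Theta$ are independent. Since $\|X_k-\hat X_k\|^2\le4n$, each $g_k$ is nondecreasing and $2$-Lipschitz, with $g_k(0)=0$.

Let $\phi$ be the standard Gaussian density on $\mathbb R^n$, and let $p_{k,s}$ be the density of $\sqrt sX_k$ plus independent standard Gaussian noise. Put
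\[
\psi_{k,s}(x,z)=\log\frac{\phi(z)}{p_{k,s}(\sqrt sx+z)}.
\]

\begin{lemma}\label{profile}
For fixed $s\ge0$ and any standard Gaussian vector $Z$ independent of $X_k$, we have $\frac1n\psi_{k,s}(X_k,Z)\approx g_k(s)$.
\end{lemma}
\begin{IEEEproof}
The case $s=0$ is trivial. Let $s>0$ and drop the index $k$. The function $\Phi(u,y)=\int e^{\langle x,y\rangle-u\|x\|^2/2}P_X(dx)$ solves $\partial_u\Phi+\frac12\nabla^2\Phi=0$, and $\nabla\log\Phi(u,V(u))=\hat X(u)$. It\^o's formula gives
\[
\log\Phi(s,V(s))=\int_0^s\langle\hat X,dV\rangle-\frac12\int_0^s\|\hat X\|^2du.
\]
This yields the identity of~\cite{VW}:
\[
\psi_s\big(X,B(s)/\sqrt s\big)=\langle X,V(s)\rangle-\tfrac s2\|X\|^2-\log\Phi(s,V(s))
=ng(s)+\int_0^s\langle X-\hat X,dB\rangle.
\]
The last integral has mean zero and variance at most $4sn$.

Moreover, $\nabla_z\psi_s(x,z)$ equals $\sqrt s$ times the difference between $x$ and a posterior mean of $X$, so its squared norm is at most $4sn$. By the Poincar\'e inequality, both $\psi_s(X,Z)$ and $\psi_s(X,B(s)/\sqrt s)$ have conditional variance at most $4sn$ given $X$. Their conditional means are equal. Chebyshev's inequality finishes the proof.
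\end{IEEEproof}

A \emph{description} of user $k$ is either the pair $(r,v)=(0,1)$ or, for fixed $0\le s'<s$, the random pair
\[
(r,v)=\Big(g_k(s),\ 2\,\frac{g_k(s)-g_k(s')}{s-s'}\Big).
\]
In both cases $0\le v\le4$.

\begin{lemma}\label{genie}
For any descriptions $(r,v)$ of user $k$ and $(r',v')$ of user $j$,
\begin{align}
\imath_k^n&\lesssim r+r'+\C(S_kv+J_kv')-g_j(J_k),\label{b1}\\
\imath_k^n&\lesssim g_k(S_k)\lesssim\C(S_k).\label{b2}
\end{align}
\end{lemma}
\begin{IEEEproof}
By dominated convergence, it suffices to treat a fixed state. We first show that
\begin{equation}\label{joint}
\tfrac1n\,i(X_1,X_2;Y_k)\lesssim r+r'+\C(S_kv+J_kv').
\end{equation}

{\bf Side information.} Let $O_k$ be the path of $V_k$ on $[0,s]$, and let $\bar X_k$ be the average of $\hat X_k$ over $[s',s]$. For the description $(0,1)$, let $O_k$ be constant and $\bar X_k=0$. Put $E_k=X_k-\bar X_k$. Then $\|E_k\|^2\le nv$, by Jensen's inequality or by the power constraint. In the nonconstant case, the Cameron--Martin formula gives $i(X_k;O_k)=\psi_{k,s}(X_k,B_k(s)/\sqrt s)$. Hence $\frac1ni(X_k;O_k)\approx r$ in both cases.

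Define $O_j,\bar X_j,E_j$ in the same way, and put $O=(O_1,O_2)$. Apply~\eqref{cm} to the conditional density of $O$ given $(X_1,X_2,Y_k)$, with $q=p(O|Y_k)$. Together with the chain rule and the independence of the users, this gives
\begin{equation}\label{chain}
\tfrac1ni(X_1,X_2;Y_k)\lesssim\tfrac1ni(X_1,X_2;Y_k,O)\approx r+r'+\frac1n\log\frac{\phi(Z_k)}{p(Y_k|O)}.
\end{equation}

{\bf The residual.} Put
\[
\tilde Y=Y_k-h_{kk}\bar X_k-h_{kj}\bar X_j=h_{kk}E_k+h_{kj}E_j+Z_k.
\]
The matrix $\Sigma=\E[E_kE_k^{\mathsf T}]$ has trace at most $4n$. Let $\Pi$ be the projection onto its eigenspaces with eigenvalue at most $\sqrt n$. Then ${\rm Id}-\Pi$ has rank at most $4\sqrt n$. As $E_k$ and $E_j$ are independent,
\[
\E\langle\Pi E_k,E_j\rangle^2=\E[E_j^{\mathsf T}\Pi\Sigma\Pi E_j]\le4n^{3/2}.
\]
The inner products of $\Pi E_k$ and $\Pi E_j$ with $Z_k$ have second moments at most $4n$. Consequently
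\[
\tfrac1n\|\Pi\tilde Y\|^2\lesssim x:=1+S_kv+J_kv',
\]
and $\|\tilde Y\|^2/n$ is bounded in probability.

For a constant $\lambda\ge1$, apply~\eqref{cm} to $p(Y_k|O)$, with $q$ the Gaussian density of mean $h_{kk}\bar X_k+h_{kj}\bar X_j$ and covariance $\lambda\Pi+n({\rm Id}-\Pi)$. The range of ${\rm Id}-\Pi$ contributes $O(\sqrt n\log n)$ to the log-determinant and at most $\|\tilde Y\|^2/n$ to the quadratic form. Therefore
\[
\frac1n\log\frac{\phi(Z_k)}{p(Y_k|O)}\lesssim\frac12\log\lambda+\frac x{2\lambda}-\frac12.
\]
This holds simultaneously for any finite set of values of $\lambda$. Since $1\le x\le1+4S_k+4J_k$, for each $\eta>0$ a fixed finite set always contains some $\lambda\in[x,x+\eta]$. For that $\lambda$ the right side is at most $\frac12\log x+\eta/2$. With~\eqref{chain}, this proves~\eqref{joint}.

{\bf The two bounds.} We have
\[
i(X_k;Y_k)=i(X_1,X_2;Y_k)-\psi_{j,J_k}(X_j,\pm Z_k),
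\]
where the sign is that of $h_{kj}$. So \eqref{b1} follows from \eqref{joint} and Lemma~\ref{profile}. By~\eqref{cm},
\[
\imath_k^n\lesssim\tfrac1ni(X_k;Y_k,X_j)=\tfrac1n\psi_{k,S_k}(X_k,\pm Z_k)\approx g_k(S_k).
\]
Finally, \eqref{joint} for the channel with $h_{kj}=0$ and the descriptions $(0,1)$ gives $g_k(S_k)\lesssim\C(S_k)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{gap}]
1) The first inclusion is Lemma~\ref{inner}.

2) Let $R\in\mathcal C(\eps|{\bf W})$ and take ${\bf X}$ satisfying~\eqref{spec}. Fix $\delta>0$ and an integer $L$ with $\Pr\{\max_kJ_k>L\delta\}\le\delta$. Let $\sigma_k$ consist of $(0,1)$ and the descriptions $(r_\ell,v_\ell)$ of user $k$ with $(s',s)=((\ell-1)\delta,\ell\delta)$, $1\le\ell\le L$. We claim that every realization satisfies
\begin{equation}\label{key}
\min_{(r,v)\in\sigma_k}[r+\C(Jv)]\le g_k(J)+\Delta+4\delta\qquad(0\le J\le L\delta).
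\end{equation}
For $J=0$, use the pair $(0,1)$. For $J>0$, let $\tilde g$ be the piecewise linear interpolation of $g_k$ at the multiples of $\delta$, and put $w=e^{2\tilde g}$. Then
\[
\int_0^J\frac{e^{s/J}}J\big(w(s)+Jw'(s)\big)ds=e\,w(J)-1,\qquad\int_0^J\frac{e^{s/J}}J\,ds=e-1.
\]
Hence $w(s)+Jw'(s)\le e^{2\Delta}w(J)$ at some $s\in(0,J)$ that is not a multiple of $\delta$. If $(\ell-1)\delta<s<\ell\delta$, then $w'(s)=v_\ell w(s)$, and so
\[
\tilde g(s)+\C(Jv_\ell)\le\tilde g(J)+\Delta.
\]
The Lipschitz bound gives $r_\ell\le\tilde g(s)+2\delta$ and $\tilde g(J)\le g_k(J)+2\delta$. This proves~\eqref{key}.

Apply~\eqref{b1} to the finitely many pairs of descriptions in $\sigma_k\times\sigma_j$, and apply~\eqref{key} to user $j$ with $J=J_k$. By~\eqref{LambdaG}, for large $n$,
\[
\imath_k^n\le\Lambda_k(\sigma_1,\sigma_2,\Theta)+\Delta+5\delta\quad\text{for both }k,
\]
except with probability $2\delta$. Fix such an $n$, large enough also that the probabilities in~\eqref{spec} with $\gamma=\delta$ are at most $\eps_A+\delta$.

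The pairs $(r_\ell,v_\ell)$ are bounded, and $\Lambda_k$ is continuous in them for each state. Round them to a grid so fine that both $\Lambda_k$ change by at most $\delta$, except with probability $\delta$. The rounded strategies take finitely many values, and are independent of each other and of $\Theta$. They form a scheme with
\[
\Pr\{\Lambda_k<R_k-\Delta-7\delta\text{ for some }k\in A\}\le\eps_A+4\delta.
\]
Since $\Lambda_k\ge0$, the thresholds may be replaced by their positive parts. Let $\delta\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{strong}]
1) Suppose that $\beta_1,\beta_2$ exist. Let $\sigma_k=\{(0,1),(R_k,0)\}$ if $\beta_k=1$, and let $\sigma_k=\{(0,0)\}$, which is silence, if $\beta_k=0$. Since $\eps_j<1$, the event $D_j$ has positive probability. Hence $R_j\le\C(s_j)\le\C(J_k)$ almost surely.

On $D_k\cap\{\beta_j=0\}$ we have $\Lambda_k=\min\{\C(S_k),R_k\}=R_k$. On $D_k\cap\{\beta_j=1\}$, the first minimum in~\eqref{LambdaG} is
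\[
\min\{\C(S_k+J_k),\ R_k+\C(J_k),\ R_j+\C(S_k),\ R_k+R_j\}=R_k+R_j,
\]
and the second is at most $R_j$. So $\Lambda_k\ge R_k$ on $D_k$, and Lemma~\ref{inner} applies.

2) Let $R\in\mathcal C(\eps|{\bf W})$ and take ${\bf X}$ satisfying~\eqref{spec}. Fix $\gamma>0$, and let $\beta_k$ be the indicator of $g_k(s_k)\ge R_k-2\gamma$. Then $\beta_1,\beta_2,\Theta$ are independent. Outside an event of vanishing probability, the inequality $\imath_k^n\ge R_k-\gamma$ has the following consequences.
\begin{itemize}
\item By~\eqref{b2} and $S_k\le s_k$, we have $\beta_k=1$ and $R_k\le\C(S_k)+2\gamma$.
\item If $\beta_j=1$, then $g_j(J_k)\ge g_j(s_j)\ge R_j-2\gamma$. So \eqref{b1}, with the descriptions $(0,1)$, gives $R_k+R_j\le\C(S_k+J_k)+4\gamma$.
\end{itemize}
For $\alpha\in[0,1]^2$, let $P_A(\alpha,\gamma)$ be the probability of $\bigcap_{k\in A}D_k$ when $\Pr\{\beta_k=1\}=\alpha_k$ and $4\gamma$ is added to every capacity term. By~\eqref{spec}, the means $\alpha^n$ of our indicators satisfy $\liminf_nP_A(\alpha^n,\gamma)\ge1-\eps_A$ for all $A$.

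The function $P_A$ is affine in each $\alpha_k$. Because the inequalities defining $D_k$ are not strict, $P_A(\cdot,\gamma)$ tends to $P_A(\cdot,0)$ at the four corners as $\gamma\downarrow0$, and hence uniformly. Take a limit point of $\alpha^n$ as $n\to\infty$, and then a limit point of these as $\gamma\downarrow0$. It satisfies $P_A(\alpha,0)\ge1-\eps_A$ for all $A$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{three}]
Put $p_k=1-\eps_k>0$ and $\alpha_k=\Pr\{\beta_k=1\}$. Theorem~\ref{strong} forces $R_k\le\C(S_k)$. If $R_1+R_2$ exceeds neither value $\C(S_k+J_k)$, take $\alpha_1=\alpha_2=1$.

If it exceeds only the $k$th value, the conditions are $\alpha_k(1-\alpha_j)\ge p_k$ and $\alpha_j\ge p_j$. They can be met exactly when $p_1+p_2\le1$.

If it exceeds both, the conditions are $\alpha_1(1-\alpha_2)\ge p_1$ and $\alpha_2(1-\alpha_1)\ge p_2$. By the Cauchy--Schwarz inequality they imply $\sqrt{p_1}+\sqrt{p_2}\le1$. Conversely, under this inequality $\alpha_k=\sqrt{p_k}$ meets them.
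\end{IEEEproof}

\section{Examples}\label{examples}
In both examples $\eps_1=\eps_2=\epsilon<1$ and $\eps_{12}=1$.

{\bf A deterministic channel.} Let $X_k=(T_k,T_k')\in\{0,1\}^2$ and $Y_k=(T_k,T_k'\oplus T_j)$, and measure rates in bits. For a strategy of Theorem~\ref{det}, put $\rho_k=\min\{r_{k,1},H(T_k|Q)\}\in[0,1]$. Then $\Lambda_k\le1+\rho_k-\rho_j$, with equality for uniform inputs. The largest symmetric rate is
\[
1\ \text{ for }\epsilon<\tfrac12,\qquad\tfrac32\ \text{ for }\tfrac12\le\epsilon<\tfrac34,\qquad2\ \text{ for }\epsilon\ge\tfrac34.
\]
These values are attained, respectively, by $\rho_1=\rho_2=0$, by a fair bit $\rho_1$ with $\rho_2=\frac12$, and by two independent fair bits. At a symmetric rate above $1$, the two events $\{\Lambda_k\ge R_k\}$ are disjoint. Above $\frac32$, the $k$th event requires $\rho_k>\frac12>\rho_j$, so the product of their probabilities is at most $\frac1{16}$. Above $2$, both are empty.

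{\bf A fading channel.} Let $0<\epsilon\le\frac13$, $S_1=S_2=S>0$ and $J_2=S(1+S)$. Let $J_1=S$ with probability $\epsilon/(1-\epsilon)$, and $J_1=S(1+S)$ otherwise.

Suppose first that each receiver may discard a set of states of probability at most $\epsilon$, and must decode reliably in the others. Both states have probability greater than $\epsilon$, so neither can be discarded. The sum rate is then at most $\C(2S)$.

In contrast, take $\alpha_1=1$ and $\alpha_2=1-\epsilon$ in Theorem~\ref{strong}. At $R_1=R_2=\C(S)$ we get $\Pr\{D_1\}=\Pr\{D_2\}=1-\epsilon$, so the sum rate $2\C(S)$ is achievable. User 2 spends its tolerance on occasional silence, which helps receiver 1. The gain $2\C(S)-\C(2S)$ is unbounded as $S\to\infty$, however small $\epsilon$ is.

\section{Conclusions}\label{end}
The information-spectrum formula of~\cite{LMHB} extends to arbitrary individual and joint error tolerances, and at positive rates to any number of users. For the two-user families (D) and (G), independent random choices among layered codes replace the optimization over input processes. This is exact for (D), within $0.331$ bit per user for (G), and exact for (G) under uniformly strong interference. We do not determine the exact region under weak Gaussian interference, nor whether the region of every discrete memoryless IC is independent of a joint tolerance below one.

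\begin{thebibliography}{99}
\bibitem{HK} T. S. Han and K. Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
\bibitem{Sato} H. Sato, ``The capacity of the Gaussian interference channel under strong interference,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
\bibitem{EC} A. El Gamal and M. H. M. Costa, ``The capacity region of a class of deterministic interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 28, 1982.
\bibitem{ETW} R. Etkin, D. Tse, and H. Wang, ``Gaussian interference channel capacity to within one bit,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{RPV} A. Raja, V. M. Prabhakaran, and P. Viswanath, ``The two user Gaussian compound interference channel,'' arXiv:0801.3112.
\bibitem{LMHB} L. Lin, X. Ma, X. Huang, and B. Bai, ``An information-spectrum approach to the capacity region of general interference channel,'' arXiv:1201.6465.
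\bibitem{Ma} X. Ma, L. Lin, C. Liang, X. Huang, and B. Bai, ``An information spectrum approach to the capacity region of GIFC,'' arXiv:1310.1536.
\bibitem{SV} A. Somekh-Baruch and S. Verd\'u, ``General relayless networks: Representation of the capacity region,'' in \emph{Proc. ISIT}, 2006.
\bibitem{VH} S. Verd\'u and T. S. Han, ``A general formula for channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, 1994.
\bibitem{Han} T. S. Han, ``An information-spectrum approach to capacity theorems for the general multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\bibitem{HY} T. S. Han and H. Yagi, ``Information-spectrum methods for multiple-access channels,'' Parts I--III, arXiv:2609.18352, arXiv:2611.16653, arXiv:2611.16664.
\bibitem{KK} O. Kosut and J. Kliewer, ``Strong converses are just edge removal properties,'' arXiv:1706.08172.
\bibitem{FT} S. L. Fong and V. Y. F. Tan, ``A proof of the strong converse theorem for Gaussian multiple access channels,'' arXiv:1502.03204, Sec. VI.
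\bibitem{WT} Y. Weng and D. Tuninetti, ``Outage analysis of block-fading Gaussian interference channels,'' arXiv:0908.0358.
\bibitem{LKL} J. Lindblom, E. Karipidis, and E. G. Larsson, ``Achievable outage rate regions for the MISO interference channel,'' arXiv:1106.5615.
\bibitem{Mon} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, 2008.
\bibitem{RT} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.
\bibitem{Ahl} R. Ahlswede, ``An elementary proof of the strong converse theorem for the multiple-access channel,'' \emph{J. Combin. Inform. System Sci.}, vol. 7, 1982.
\bibitem{VW} K. Venkat and T. Weissman, ``Pointwise relations between information and estimation in Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{PV} Y. Polyanskiy and S. Verd\'u, ``Empirical distribution of good channel codes with nonvanishing error probability,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
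\bibitem{McD} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge Univ. Press, 1989.
\end{thebibliography}
\end{document}
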